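# Sharp Covering Numbers for Entropic Transport Maps: Lower Bounds and Sample Complexity of Linearized Wasserstein Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class of entropic optimal transport maps out of a fixed base measure, which supplies the atoms in linearized Wasserstein dictionary learning. Mallery, Aeron and Murphy bound its metric entropy at scale $\tau$ by a power of $1/\tau$, and deduce an excess risk of $O(\sqrt{m/n})$ for $m$ atoms and $n$ samples. We determine this entropy up to constant factors, simultaneously for all scales $\tau\le1$ and regularization parameters $\epsilon\le1$. We do so in fixed dimension $d$ and in two settings: measures on a cube, with a base density bounded above and below, and $\sigma$-subgaussian targets, $\sigma\ge2$, with a standard Gaussian base. In both, the entropy has order $\tau^{-d}$ above the scale $\sqrt\epsilon$. Below that scale it has order $\epsilon^{-d/2}\log^{d+1}(2\sqrt\epsilon/\tau)$ for the Gaussian base, while the cube has two further regimes. Consider the Gaussian base with fixed $\epsilon$, an $\ell^1$ penalty of weight less than one, and a second-moment bound of at least two on the data. We show that the minimax excess risk is then $\sqrt{m/n}\,\exp(-\Theta((\log m)^{1/(d+1)}))$ for large $m$ and all $n\ge m$. Thus the known rate can be improved by every power of $\log m$, and by no power of $m$.

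## 1 Introduction

Linearized optimal transport represents a probability measure by a transport map from a base measure $\rho$, so that Hilbert space methods can be applied to measure-valued data. Mallery, Aeron and Murphy [1] use it to define *linearized Wasserstein dictionary learning (LWDL)*. In their variant LWDL-EOT, data and atoms are entropic optimal transport (EOT) maps with regularization parameter $\epsilon$. Their statistical analysis rests on a covering number bound for subgaussian base and target measures:

$$\log\mathcal N(\tau)\le C_{d,\epsilon,\sigma}\,\tau^{-d/s},\qquad s=\lceil d/2\rceil+1. \tag{1}$$

This yields an excess risk of $O(\sqrt{m/n})$ [1, Theorem 6.2]. No lower bound accompanies either estimate, and the dependence on $\epsilon$ is left implicit.

In this paper, we determine how large the class of EOT maps is. The main difficulty is to use convexity and smoothness together. An entropic potential is convex, but convexity alone gives no benefit from regularization. It is also analytic, but its derivatives can vary on the length scale $\epsilon$, which suggests $\epsilon^{-d}$ degrees of freedom. The correct power is $\epsilon^{-d/2}$. We contribute the following.

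1). Matching upper and lower bounds on the metric entropy of EOT maps, uniform in $\epsilon,\tau\le1$, for a bounded, nondegenerate base density on a cube and for a Gaussian base. We also replace (1) by a polylogarithmic bound for every subgaussian base (Theorem 3.1).

2). Upper and lower bounds on the minimax excess risk of $\ell^1$-penalized LWDL-EOT. For a Gaussian base and fixed $\epsilon$, they identify the possible gain over $\sqrt{m/n}$ up to a constant in the exponent (Theorem 4.1).

3). A lower bound for the fixed-support atom parameterization of [1] on the cube. Representing every EOT map to accuracy $\tau\le\epsilon/2$ takes polynomially many fixed support points in $1/\tau$, but only polylogarithmically many free ones (Theorem 5.1).

## 2 Models and Related Work

### 2.1 Notation and Background

We write $|x|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $\|\cdot\|$ for the norm of $L^2(\rho)$. Let $\mathcal M_2(\vartheta)$ be the probability measures on $\mathbb R^d$ with second moment at most $\vartheta$. Let $\mathcal G_\sigma$ be those $\nu$ with $\int e^{\langle y,v\rangle^2/\sigma^2}d\nu(y)\le2$ for every unit vector $v$.

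The optimal entropic coupling of $\rho$ and $\nu$ minimizes $\int\frac12|x-y|^2d\pi+\epsilon\,KL(\pi\|\rho\otimes\nu)$. If $(X,Y)$ has this law, the *EOT map* is $T^\epsilon_{\rho\to\nu}(x)=\mathbb E[Y\mid X=x]$ [17]. For a set $\mathcal U$ of targets, put
$$\mathbb T^\epsilon_\rho(\mathcal U)=\{T^\epsilon_{\rho\to\nu}:\nu\in\mathcal U\}.$$
Our two-sided results concern two settings.

- **Compact setting.** Here $\Omega=[-1,1]^d$ and $\mathcal U=\mathcal P(\Omega)$. The base $\rho\in\mathcal P(\Omega)$ has a density between $\alpha>0$ and $\beta<\infty$.
- **Gaussian setting.** Here $\rho=N(0,I_d)$ and $\mathcal U=\mathcal G_\sigma$ with $\sigma\ge2$. In particular $\rho\in\mathcal G_\sigma$.

The covering number $\mathcal N(\tau;\mathcal F,\|\cdot\|)$ is the least number of sets of diameter at most $\tau$ that cover $\mathcal F$. Using balls instead changes $\tau$ by a constant factor. The letter $C$ and the symbols $\lesssim,\asymp$ involve constants that depend only on $d$ and on whichever of $\alpha,\beta,\sigma,\vartheta,c$ occur in the statement. They never depend on $\epsilon,\tau,m$ or $n$.

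### 2.2 The LWDL-EOT Model

As in [1, Theorem 6.2], let $\mathbb T$ be the $L^2(\rho)$-closure of the unit-norm elements of $\mathbb T^\epsilon_\rho(\mathcal G_\sigma)$. We use the $\ell^1$ penalty with weight $c>0$. The loss of a dictionary $\mathcal T=(T_1,\dots,T_m)\in\mathbb T^m$ is
$$h_{\mathcal T}(\mu)=\min_{\lambda\in\mathbb R^m_{\ge0}}\ \frac12\Big\|T^\epsilon_{\rho\to\mu}-\sum_j\lambda_jT_j\Big\|^2+c\|\lambda\|_1 .$$
For a law $P$ on $\mathcal M_2(\vartheta)$, write $Ph=\mathbb E_{\mu\sim P}\,h(\mu)$. The *minimax excess risk* is
$$\mathcal R(m,n)=\inf_{\widehat{\mathcal T}}\ \sup_P\ \mathbb E\Big[Ph_{\widehat{\mathcal T}}-\min_{\mathcal T\in\mathbb T^m}Ph_{\mathcal T}\Big],$$
where $\widehat{\mathcal T}\in\mathbb T^m$ is computed from $n$ independent samples from $P$.

For a nonzero measure $\gamma$ with all exponential moments finite, define
$$Z_\gamma(x)=\int e^{\langle x,y\rangle/\epsilon}d\gamma(y),\qquad \phi_\gamma=\epsilon\log Z_\gamma,\qquad T_\gamma=\nabla\phi_\gamma. \tag{2}$$
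All the EOT maps in $\mathbb T^\epsilon_\rho(\mathcal G_\sigma)$ have this form (Lemma A.1). The algorithm of [1, Appendix C.2] builds each atom from a map $T_\gamma$, where $\gamma$ has learned weights on a finite set $\mathcal Y$ chosen in advance.

### 2.3 Related Work

Table 1 lists the bounds that follow from earlier methods. The most direct comparison is (1), which is derived from the regularity estimates of Mena and Niles-Weed [15]. Derivative bounds with explicit dependence on $\epsilon$ go back to Genevay et al. [8]. Groppe and Hundrieser [10] bound the entropy of entropic potentials using either smoothness or semiconcavity. On the cube at $\tau=\epsilon\le1/2$, each bound in the table is at least of order $\epsilon^{-d}$. We show that the true order there is $\epsilon^{-d/2}\log^{1+d/2}(1/\epsilon)$.

| Method | Measures | Resulting bound on $\log\mathcal N(\tau)$ |
|---|---|---|
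| Smoothness [1, 15] | subgaussian | $C_\epsilon\,\tau^{-d/s}$, $s=\lceil d/2\rceil+1$ |
| Smoothness [8] | compact setting | $C_s\,\epsilon^{-d}\tau^{-d/s}$, any integer $s\ge1$ |
| Convexity [6, 7] | compact setting | $C\tau^{-d}$ |
| Moment matching [9, 19] | compact setting | $C(1/\epsilon+\log(1/\tau))^{d+1}$ |

*Table 1: Upper bounds for EOT maps obtainable from earlier work.*

Up to a Gaussian factor, $Z_\gamma$ is a Gaussian mixture density. Polylogarithmic entropy is classical for analytic functions [11], Gaussian kernel spaces [12] and Gaussian mixtures [9, 19], and we reuse those techniques. The function $\Gamma$ below also appears in the work of Ma, Wu and Yang [13] on approximating one-dimensional mixtures by finite ones. These results control a density additively or in a divergence. We need relative error everywhere, including where the density is as small as $e^{-C/\epsilon}$.

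We obtain it by covering the domain with Macbeath-type regions adapted to the potential. Such coverings, and the use of polar volumes to count them, come from convex geometry [2, 3, 4]. The new step is to combine them with the holomorphic extension of $Z_\gamma$. Our minimax lower bound adapts the paired-point construction of Bartlett, Linder and Lugosi [5]. Dimension-free upper bounds for general coding schemes, with a larger power of $m$, were given by Maurer and Pontil [14].

## 3 Covering Number Bounds for EOT Maps

Our main result is stated in terms of
$$k=\log\Big(1+\frac{\epsilon}{\tau^2}\Big),\qquad \Gamma=\frac{k}{\log(1+\sqrt{\epsilon k})}. \tag{3}$$
Appendix B.1 outlines the proofs, and the rest of Appendix B gives them in full.

**Theorem 3.1.** *Let $d\ge1$ and $0<\epsilon,\tau\le1$. Put $H=\log\mathcal N(\tau;\mathbb T^\epsilon_\rho(\mathcal U),L^2(\rho))$.*

1. *In the compact setting, $H\asymp(1+k)\,\Gamma^d$.*
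2. *In the Gaussian setting, $H\asymp(k/\epsilon)^{d/2}(1+k)^{1+d/2}$.*
3. *If $\sigma>0$, $\rho\in\mathcal G_\sigma$ is arbitrary, $\mathcal U=\mathcal G_\sigma$ and $\tau\le1/2$, then $H\lesssim\epsilon^{-d/2}\log^{d+1}(1/\tau)$.*

| Range | Compact setting | Gaussian setting |
|---|---|---|
| $k\le1$ | $\tau^{-d}$ | $\tau^{-d}$ |
| $1\le k\le1/\epsilon$ | $\epsilon^{-d/2}k^{1+d/2}$ | $\epsilon^{-d/2}k^{d+1}$ |
| $k\ge1/\epsilon$ | $k^{d+1}/\log^d(1+\epsilon k)$ | $\epsilon^{-d/2}k^{d+1}$ |

*Table 2: The order of $H$ in each regime.*

In both settings, regularization has no effect on the order of the entropy until $\tau$ falls below $\sqrt\epsilon$. Parts 2 and 3 also show that the Gaussian is a worst-case subgaussian base when $\tau\le\epsilon/2$. In that range, part 3 is the best possible replacement for (1).

## 4 Generalization Error Bounds for LWDL-EOT

Inserting Theorem 3.1 into the entropy integral of [1, Theorem 6.1] changes only the constant in front of $\sqrt{m/n}$. The dependence on $m$ improves for a different reason: $m$ atoms can cover all of $\mathbb T$ at a very small scale.

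**Theorem 4.1.** *Let $0<\epsilon\le1$ and $n\ge m\ge3$. Put $\kappa=(\epsilon^{d/2}\log m)^{1/(d+1)}$.*

1. *Let $\rho\in\mathcal G_\sigma$ and $c,\vartheta>0$, and suppose that $\mathbb T$ is nonempty. Then*
$$\mathcal R(m,n)\le C\,\epsilon^{-d/4}\,e^{-\kappa/C}\sqrt{m/n}.$$
2. *In the Gaussian setting, with $\vartheta\ge2$ and $0<c<1$,*
$$\mathcal R(m,n)\ge C^{-1}\epsilon^{2}\,e^{-C\kappa}\sqrt{m/n}.$$

Under the assumptions of part 2, for fixed $\epsilon$, large $m$ and all $n\ge m$, we therefore have
$$\mathcal R(m,n)=\sqrt{m/n}\ \exp\big(-\Theta((\log m)^{1/(d+1)})\big).$$
The upper bound is attained either by empirical risk minimization or by a fixed net of $\mathbb T$, depending on the sample size. The constants in the exponents and the powers of $\epsilon$ in the two bounds do not match.

## 5 Support Size of EOT Atoms

Consider the compact setting. Let $r_{\rm free}$ be the least $r$ such that every map in $\mathbb T^\epsilon_\rho(\mathcal P(\Omega))$ is within $L^2(\rho)$-distance $\tau$ of some $T_\gamma$, with $\gamma$ supported on at most $r$ points of $\Omega$. Let $r_{\rm fixed}$ be the least size of a set $\mathcal Y\subset\mathbb R^d$ for which the same accuracy is possible with every $\gamma$ supported on $\mathcal Y$.

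**Theorem 5.1.** *In the compact setting, let $0<\epsilon\le1$ and $0<\tau\le\epsilon/2$. Then*
$$r_{\rm free}\asymp\Gamma^d,\qquad r_{\rm fixed}\gtrsim(\epsilon\tau)^{-d/2}.$$

For fixed $\epsilon$, no choice of the set $\mathcal Y$ in [1] attains the polylogarithmic complexity of the class, whereas free support points do. This is a statement about single atoms. It does not bound the error of combinations of atoms.

## 6 Conclusion

We have determined the metric entropy of EOT maps in the compact and Gaussian settings, for all $\epsilon,\tau\le1$. In the Gaussian setting of Theorem 4.1, it shows that the rate $\sqrt{m/n}$ is too large by a factor that is subpolynomial in $m$. It remains open to find the minimax risk up to constant factors, to treat the general penalties allowed in [1], and to track the dependence on $d$.

## Appendix A. Additional Technical Background

### A.1 The Form of EOT Maps

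For $\gamma$ as in (2), let $\pi_x(dy)=Z_\gamma(x)^{-1}e^{\langle x,y\rangle/\epsilon}\gamma(dy)$. Then $T_\gamma(x)$ is the mean of $\pi_x$, and $\epsilon D^2\phi_\gamma(x)$ is its covariance. In particular, $\phi_\gamma$ is smooth and convex. Translating $\gamma$ by a vector translates $\pi_x$ and $T_\gamma(x)$ by that vector.

We use the following characterization [16, Section 4]. If $\rho$ and $\nu$ have finite second moments, the optimal entropic coupling has density $\exp((\langle x,y\rangle-\phi(x)-\psi(y))/\epsilon)$ with respect to $\rho\otimes\nu$, with $\phi\in L^1(\rho)$ and $\psi\in L^1(\nu)$. Conversely, a coupling whose density has this form, for measurable real-valued $\phi,\psi$, is optimal.

**Lemma A.1.** *Let $\rho$ have finite second moment. If $\nu$ is subgaussian, the optimal coupling is $\rho(dx)\pi_x(dy)$ for a probability measure $\gamma$ as in (2) that is equivalent to $\nu$. Conversely, if $\gamma$ is as in (2) and $\nu_\gamma=\int\pi_x\,d\rho(x)$ has finite second moment, then $T_\gamma=T^\epsilon_{\rho\to\nu_\gamma}$.*

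*Proof.* Take $\gamma$ proportional to $e^{-\psi/\epsilon}\nu$. The marginal constraint and Jensen's inequality give $\psi(y)\ge\int(\langle x,y\rangle-\phi(x))\,d\rho(x)$ for $\nu$-almost every $y$. So $\gamma$ has all exponential moments. For the converse, $\nu_\gamma$ is equivalent to $\gamma$, so the density of $\rho(dx)\pi_x(dy)$ with respect to $\rho\otimes\nu_\gamma$ has the required form. ∎

In particular, $\mathbb T^\epsilon_\rho(\mathcal P(\Omega))=\{T_\gamma:\gamma\in\mathcal P(\Omega)\}$.

### A.2 Facts from Convex Geometry

We use three classical results.

- **Bronshtein [6].** The convex 1-Lipschitz functions on $B_2$ that vanish at $0$ have sup-norm entropy at most $C\delta^{-d/2}$ at every scale $\delta>0$.
- **John [20].** Every origin-symmetric convex body $M$ satisfies $E\subset M\subset\sqrt d\,E$ for a centered ellipsoid $E$. Consequently $\operatorname{vol}(M)\operatorname{vol}(M^\circ)\gtrsim1$, where $M^\circ$ is the polar body. Also $A[-1,1]^d\subset M\subset dA[-1,1]^d$ for an invertible matrix $A$.
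- **Rogers–Shephard [20].** Every convex body $K$ satisfies $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$.

## Appendix B. Proofs

### B.1 Preliminary Discussion

Suppose that $\phi_\gamma$ is within $\epsilon k$ of an affine function on a parallelepiped. After division by the corresponding exponential, $Z_\gamma$ is at most $e^{k}$ there. Since $|Z_\gamma(x+i\xi)|\le Z_\gamma(x)$, the same bound holds on a complex polydisc. On the half-sized parallelepiped, $Z_\gamma$ is therefore determined to relative error $e^{-k}$ by $O(k^d)$ Taylor coefficients of $O(k)$ bits each. For $1\le k\le1/\epsilon$, we show that $O((\epsilon k)^{-d/2})$ such parallelepipeds cover the domain. This gives the middle regime of Table 2.

The lower bounds at fine scales come from measures $\gamma$ on a lattice, whose weights can be recovered stably from $T_\gamma$.

Multiplying $\tau$ by a constant changes $k$, $\Gamma$ and the bounds of Theorem 3.1 by constant factors only. So for upper bounds it suffices to construct covers at scale $C\tau$. We also note that
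$$\sqrt\epsilon\,e^{-k/2}\le\tau\le\sqrt\epsilon\,e^{-k/4}\qquad\text{when }k\ge1. \tag{4}$$

### B.2 Technical Lemmas

The first lemma is a version for functions of the Macbeath coverings in [2, 3, 4]. We include a short proof.

**Lemma B.1.** *Let $u:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and let $0<t\le1$. There are $J\lesssim t^{-d/2}$ points $x_i$, invertible matrices $A_i$ and affine functions $l_i$ such that:*

1. *the sets $x_i+A_i[-\frac12,\frac12]^d$ cover $B_1$;*
2. *$x_i+A_i[-1,1]^d\subset B_2$, and $0\le u-l_i\le t$ on this set.*

*Proof.* Let $w(x)=u(x)+|x|^2/2$ and
$$M(x)=\{v:\ w(x+v)+w(x-v)-2w(x)\le t\}.$$
This is an origin-symmetric convex body contained in $B_{\sqrt t}$.

*Step 1: nearby bodies are comparable.* Fix $x$ and, for this step, subtract a supporting affine function so that $w\ge0=w(x)$. Then $w\le t$ on $x+M(x)$, and hence $w\le t/2$ on $x+\frac12M(x)$. It follows that $\frac14M(x)\subset M(z)$ whenever $z\in x+\frac14M(x)$. If $z\in x+\frac1{16}M(x)$, then $x\in z+\frac14M(z)$, so we may exchange the roles of $x$ and $z$. Thus
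$$\tfrac14M(x)\subset M(z)\subset4M(x)\qquad\text{for }z\in x+\tfrac1{16}M(x). \tag{5}$$

*Step 2: a volume estimate.* Consider the approximate subdifferential
$$K(x)=\{y:\ w(z)\ge w(x)+\langle y,z-x\rangle-t\text{ for all }z\}.$$
Its support function at $v$ is $\inf_{s>0}(w(x+sv)-w(x)+t)/s$ [18, Section 23].

Let $v\in\partial M(x)$ and $p\in\partial w(x)$. Put $f(s)=w(x+sv)-w(x)-s\langle p,v\rangle\ge0$. Since $f(1)+f(-1)=t$, we may assume that $f(1)\ge t/2$, replacing $v$ by $-v$ if needed. Then $(f(s)+t)/s\ge t/2$ for all $s>0$: this is clear for $s\le1$, and follows from convexity for $s\ge1$. Also $(f(-s)+t)/s\ge0$. The support function of $K(x)-K(x)$ at $v$ is therefore at least $t/2$. Hence $K(x)-K(x)\supset\frac t2M(x)^\circ$, and Appendix A.2 gives
$$\operatorname{vol}(M(x))^{-1}\lesssim t^{-d}\operatorname{vol}(K(x)).$$

Taking $s=1$ in the support function shows that $K(x)\subset B_5$ for $x\in B_2$. For fixed $y$, the condition $y\in K(x)$ says that $x$ minimizes the 1-strongly convex function $w-\langle y,\cdot\rangle$ up to $t$. This confines $x$ to a ball of radius $\sqrt{2t}$. By Fubini's theorem,
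$$\int_{B_2}\frac{dx}{\operatorname{vol}(M(x))}\lesssim t^{-d}\operatorname{vol}(B_5)\operatorname{vol}(B_{\sqrt{2t}})\lesssim t^{-d/2}. \tag{6}$$

*Step 3: packing.* Let $\theta=1/(34d)$. Consider points $x_i\in B_1$ for which the sets $x_i+\theta M(x_i)$ are disjoint. By (5), each set contributes at least $(\theta/4)^d$ to (6). So there is a maximal such family, and its size is $J\lesssim t^{-d/2}$.

For $x\in B_1$, the set $x+\theta M(x)$ meets some $x_i+\theta M(x_i)$. Applying (5) twice at a common point gives $M(x)\subset16M(x_i)$. Hence
$$x\in x_i+17\theta M(x_i)=x_i+\tfrac1{2d}M(x_i).$$
Choose $A_i$ from John's theorem for $M(x_i)$, and let $l_i$ support $u$ at $x_i$. The first assertion follows. The second holds because the second differences of $u$ are at most those of $w$. ∎

Let $\Phi(R,S)$ be the set of potentials $\phi_\gamma$ such that $\gamma$ is a probability measure and $|T_\gamma|\le S$ on $B_{2R}$. All of them vanish at $0$.

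**Proposition B.2.** *For all $\epsilon,R,S,\delta>0$ and $q\ge1$,*
$$\log\mathcal N(\delta;\Phi(R,S),L^\infty(B_R))\lesssim(RS/\delta)^{d/2}, \tag{7}$$
$$\log\mathcal N(\epsilon e^{-q};\Phi(R,S),L^\infty(B_R))\lesssim q^{d+1}\Big(1+\frac{RS}{\epsilon q}\Big)^{d/2}. \tag{8}$$

*Proof.* The function $\phi_\gamma(Rx)/(RS)$ has the form (2) with parameter $\epsilon/(RS)$. So we may assume that $R=S=1$. Then (7) is Bronshtein's theorem.

For (8), put $t=\min\{1,\epsilon q\}$. Partition $\Phi(1,1)$ into at most $\exp(Ct^{-d/2})$ classes of $L^\infty(B_2)$-diameter at most $t$. Fix a class and one of its members. Extend the restriction of that member to $B_2$ to a convex 1-Lipschitz function $u$ on $\mathbb R^d$, and apply Lemma B.1. For each $\phi_\gamma$ in the class, define the entire functions
$$F_i(\zeta)=Z_\gamma(x_i+A_i\zeta)\,e^{-l_i(x_i+A_i\zeta)/\epsilon},\qquad\zeta\in\mathbb C^d.$$
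On $[-1,1]^d$ we have $e^{-q}\le F_i\le e^{2q}$. Since $\gamma$ is positive, $|F_i(\zeta)|\le F_i(\operatorname{Re}\zeta)$. So $|F_i|\le e^{2q}$ on the unit polydisc. By Cauchy's estimates, all Taylor coefficients of $F_i$ at $0$ lie in $[-e^{2q},e^{2q}]$.

For every $i$, record the coefficients with indices in $\{0,\dots,N-1\}^d$ to precision $2^{-d-1}e^{-2q}$. Take $N=\lceil Cq\rceil$ with $C$ large. If two members of the class have the same record, then on $[-\frac12,\frac12]^d$,
$$|F_i-F_i'|\le\tfrac12e^{-2q}+2e^{2q}\,d\,2^{d-N}\le e^{-2q}. \tag{9}$$
Hence $|\log F_i-\log F_i'|\le e^{-q}$ there, and the two potentials differ by at most $\epsilon e^{-q}$ on $B_1$. The logarithm of the number of records is at most $CJN^dq\lesssim t^{-d/2}q^{d+1}$. ∎

We pass from potentials to maps with an inequality of the type proved in [7].

**Lemma B.3.** *If $u,v$ are smooth and convex, with gradients bounded by $S$ on $B_R$, then*
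$$\int_{B_R}|\nabla u-\nabla v|^2dx\lesssim SR^{d-1}\|u-v\|_{L^\infty(B_R)}.$$

*Proof.* By Green's formula, the integral is at most
$$\|u-v\|_{L^\infty(B_R)}\Big(2S\operatorname{area}(\partial B_R)+\int_{B_R}(\Delta u+\Delta v)\,dx\Big).$$
By the divergence theorem, the last integral is at most $2S\operatorname{area}(\partial B_R)$. ∎

The next lemma supplies the main lower bound. Let $G$ be the standard Gaussian density on $\mathbb R^d$. Given $q\ge1$ and an integer $\ell\ge1$, put $Q=[-2\ell,2\ell]^d$. Let $\|\cdot\|_Q$ be the $L^2$ norm for the uniform probability measure on $Q$. Let $\Lambda$ be either $q^{-1/2}\mathbb Z^d$ or its intersection with $Q$. Let $\mathcal B$ be the set of $b\in[1,2]^\Lambda$ that equal $1$ outside $[-\ell,\ell]^d$, and define
$$F_b(z)=q^{-d/2}\sum_{w\in\Lambda}b_wG(z-w).$$
Comparison with Riemann sums gives $F_b\asymp1$ on $Q$. For the full lattice, this holds on all of $\mathbb R^d$.

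**Lemma B.4.** *There are $A,q_0,C_1\ge1$, depending only on $d$, such that for $q\ge q_0$ and $\ell^2\ge Aq$,*
$$\log\mathcal N\big(e^{-C_1q};\{\nabla\log F_b:b\in\mathcal B\},\|\cdot\|_Q\big)\ge\tfrac12\,q^{1+d/2}\ell^d .$$

*Proof.* The set $\mathcal B$ is a unit cube of dimension $p\ge q^{d/2}\ell^d$. For $b,b'\in\mathcal B$, put $v=b-b'$ and $|v|_*^2=p^{-1}\sum_wv_w^2$. Apply Plancherel's theorem and keep only the frequencies in $[-\pi\sqrt q,\pi\sqrt q]^d$. The exponentials indexed by $\Lambda$ are orthogonal on this cube, so
$$\int_{\mathbb R^d}|F_b-F_{b'}|^2\ge e^{-d\pi^2q}\,q^{-d/2}\sum_wv_w^2 .$$
By Cauchy–Schwarz, $|F_b-F_{b'}|^2(z)\lesssim q^{-d/2}\sum_wv_w^2G(z-w)$. The integral outside $Q$ is thus at most $Ce^{-\ell^2/2}q^{-d/2}\sum_wv_w^2$. For large $A$, this is at most half of the preceding lower bound. Since $F_b,F_{b'}\asymp1$ on $Q$, we obtain
$$\|\log F_b-\log F_{b'}\|_Q\ge e^{-Cq}|b-b'|_* . \tag{10}$$

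Let $\eta=e^{-C_1q}$, and let $\mathcal N$ be the covering number in the statement. Refine an optimal cover by recording, to precision $\eta$, the mean of $\log F_b$ on each of the $(4\ell)^d$ unit cubes of $Q$. This partitions $\mathcal B$ into at most $\mathcal N\,(C/\eta)^{(4\ell)^d}$ parts.

By the Poincaré inequality on unit cubes, the left side of (10) is at most $2\eta$ within each part. For large $C_1$, each part therefore has $|\cdot|_*$-diameter at most $e^{-q}/5$. A $|\cdot|_*$-ball of radius $r$ has volume at most $(5r)^p$, so there are at least $e^{qp}$ parts. Hence
$$\log\mathcal N\ge q^{1+d/2}\ell^d-Cq\ell^d,$$
and it remains to take $q_0$ large. ∎

### B.3 Proof of Theorem 3.1: Upper Bounds

**Compact setting.** The potentials belong to $\Phi(\sqrt d,\sqrt d)$. By Lemma B.3, it suffices to cover them in $L^\infty(B_{\sqrt d})$ at scale $\tau^2$.

If $k\le1$, then (7) gives the bound $C\tau^{-d}\asymp\Gamma^d$. If $1\le k\le1/\epsilon$, then (4) and (8) with $q=k$ give the bound $Ck(k/\epsilon)^{d/2}\asymp k\Gamma^d$.

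Suppose that $k\ge1/\epsilon$. Put $L=d/\epsilon\le dk$ and $s=\sqrt{\epsilon k}\ge1$. All moments of a measure $\gamma\in\mathcal P(\Omega)$ lie in $[-1,1]$, and $Z_\gamma\ge e^{-L}$ on $B_{\sqrt d}$. Suppose that the moments of $\gamma$ and $\gamma'$ of total degree less than $N$ agree to within $\eta$. Expanding the exponential gives
$$|\log Z_\gamma-\log Z_{\gamma'}|\le e^{2L}\big(\eta+2(eL/N)^N\big)\quad\text{on }B_{\sqrt d}. \tag{11}$$
Take $\eta=e^{-Ck}$ and $N=\lceil C\Gamma\rceil$, with $C$ large. Then
$$\frac{N}{eL}\ge\frac{Cs^2}{ed\log(1+s)}\ge1+s,$$
so $(eL/N)^N\le e^{-Ck}$. The right side of (11) is at most $e^{-k}$, and the potentials differ by at most $\tau^2$. Recording the moments costs $O(k\Gamma^d)$ in entropy.

**Gaussian setting.** If $Y\sim\nu\in\mathcal G_\sigma$, convexity of the exponential gives $\mathbb Ee^{|Y|^2/(d\sigma^2)}\le2$. By Jensen's inequality, the same holds for $T(X)$, where $T=T_\gamma$ is the EOT map.

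Fix $x$ with $T(x)\ne0$, and let $v=T(x)/|T(x)|$. For $x'\in x+2v+B_1$, monotonicity gives
$$3|T(x')|\ge\langle T(x'),x'-x\rangle\ge\langle T(x),x'-x\rangle\ge|T(x)|.$$
Therefore
$$e^{-(|x|+3)^2/2}\lesssim\rho(x+2v+B_1)\le2e^{-|T(x)|^2/(9d\sigma^2)}.$$
So $|T(x)|\lesssim1+|x|$, and the potentials lie in $\Phi(R,CR)$ for every $R\ge1$.

Set $R_j=2^j\sqrt{8(1+k)}$ for $j\ge0$. Put $\delta_0=\tau^2R_0^{-d}$, and $\delta_j=\tau^2e^{R_j^2/16}$ for $j\ge1$. For each $j$, partition the potentials into sets of $L^\infty(B_{R_j})$-diameter at most $\delta_j$. All but finitely many of these partitions can be taken to be trivial. By Lemma B.3, two maps in the same part of the common refinement satisfy
$$\|T-T'\|^2\lesssim R_0^d\delta_0+\sum_{j\ge1}e^{-R_j^2/8}R_j^d\delta_j\lesssim\tau^2 .$$

By (7), the total entropy of the partitions with $j\ge1$ is at most a constant times
$$\tau^{-d}\sum_{j\ge1}R_j^de^{-dR_j^2/32}\lesssim\tau^{-d}e^{-dk/2}=(\tau^2+\epsilon)^{-d/2}\le(k/\epsilon)^{d/2}.$$
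The last step uses $\log(1+x)\ge x/(1+x)$.

It remains to treat $j=0$. If $k\le1$, then (7) gives the bound $C\tau^{-d}$. If $k\ge1$, then $\delta_0\ge\epsilon e^{-Ck}$, and (8) with $q=Ck$ gives the bound $C\epsilon^{-d/2}k^{d+1}$.

**General subgaussian base.** Put $L=\log(1/\tau)$ and $R=C\sqrt L$, with $C$ large. Given $T=T_\gamma$, let $\widetilde T$ be the map (2) for the normalized restriction of $\gamma$ to $B_R$. This restriction is nonzero because $\nu(B_R)>0$. Under the optimal coupling,
$$T(X)-\widetilde T(X)=\mathbb E\big[(Y-\widetilde T(X))\mathbf 1_{|Y|>R}\mid X\big].$$
Since $|\widetilde T|\le R$, the subgaussian tails give
$$\|T-\widetilde T\|^2\le4\,\mathbb E\big[|Y|^2\mathbf 1_{|Y|>R}\big]\le\tau^2,\qquad\|\widetilde T\mathbf 1_{\mathbb R^d\setminus B_R}\|\le\tau .$$
So it suffices to cover the maps $\widetilde T$ uniformly on $B_R$.

Their potentials lie in $\Phi(R+1,R)$ and have Hessians between $0$ and $(R^2/\epsilon)I$. Suppose that two of the potentials differ by at most $\epsilon e^{-q}$ on $B_{R+1}$. Taylor's formula with step $\epsilon e^{-q/2}$ shows that their gradients differ by at most $(2+R^2/2)e^{-q/2}$ on $B_R$. This is at most $\tau$ for $q=CL$. Now (8) gives $H\lesssim\epsilon^{-d/2}L^{d+1}$. ∎

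### B.4 Proof of Theorem 3.1: Lower Bounds

**Step 1: bounded $k$, in both settings.** We show that
$$H\gtrsim\max\{\tau,\sqrt\epsilon\}^{-d}. \tag{12}$$
For any fixed $k_0$, this proves both lower bounds in the range $k\le k_0$, because there $k/\epsilon\le\min\{\tau^{-2},k_0/\epsilon\}$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ whose Hessian has operator norm at most $1/2$, and a small constant $a=a(d)>0$. For an integer $N\ge1$ and a binary vector $\omega$ indexed by $j\in\{0,\dots,N-1\}^d$, let
$$u_\omega(x)=a\Big(\tfrac12|x|^2+N^{-2}\sum_j\omega_j\chi(Nx-j)\Big).$$
Then $\frac a2I\preceq D^2u_\omega\preceq2aI$ and $|\nabla u_\omega(x)|\le2a|x|$. By the Varshamov–Gilbert bound, at least $e^{N^d/8}$ of the maps $\nabla u_\omega$ are pairwise $1/(CN)$ apart in $L^2([0,1]^d)$.

Let $\gamma_\omega$ have density $e^{-u_\omega^*/\epsilon}$, where $u_\omega^*$ is the convex conjugate. We take this density on $\Omega$ in the compact setting, and on $\mathbb R^d$ in the Gaussian setting. Put $y_0=\nabla u_\omega(x)$. In the compact setting we only consider $x\in[0,1]^d$, so that $y_0\in\Omega$.

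The density of $\pi_x$ is $e^{-|y-y_0|^2/(4a\epsilon)}$ times a function that is nonincreasing along rays from $y_0$. So under $\pi_x$, the distance $|Y-y_0|$ is stochastically dominated by $\sqrt{2a\epsilon}$ times the norm of a standard Gaussian vector. This gives $|T_{\gamma_\omega}-\nabla u_\omega|\lesssim\sqrt\epsilon$ on $[0,1]^d$. In the Gaussian setting it also gives $\nu_{\gamma_\omega}\in\mathcal G_2$, for small $a$.

Both base measures have density bounded below on $[0,1]^d$. Hence $H\ge N^d/8$ whenever $N\le C^{-1}\max\{\tau,\sqrt\epsilon\}^{-1}$. If no positive integer satisfies this, then (12) follows from $H\ge\log2$. The latter holds because the constant maps $\pm e_1$ belong to the class.

**Step 2: the compact setting with $\epsilon k$ large.** For an integer $N\ge1/\epsilon$, consider
$$\gamma_b=\sum_{j\in\{0,\dots,N\}^d}b_j\delta_{j/N},\qquad b_j\in[1,2],\quad b_0=1 .$$
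Write $Z_b$ and $T_b$ for the associated functions. Then $Z_b$ is the polynomial with coefficients $b_j$ in the variables $e^{x_i/(\epsilon N)}$.

We claim that any such polynomial $Z_v$, with arbitrary real coefficients $v_j$, satisfies
$$\max_j|v_j|\le(C\epsilon N)^{dN}\|Z_v\|_{L^1(\Omega)} . \tag{13}$$
To see this, fix $\xi\in[-1,0]^d$ and use tensor Lagrange interpolation at the points $x=\xi+j/N$. In each polynomial variable, the nodes lie in $[1/e,e]$ and have gaps at least $1/(e\epsilon N^2)$. So the coefficients of the $i$-th one-dimensional basis polynomial are bounded by
$$\frac{(1+e)^N(e\epsilon N^2)^N}{i!\,(N-i)!}\le(C\epsilon N)^N .$$
Summing over the nodes and averaging over $\xi$ gives (13).

Now $Z_b/Z_{b'}\in[\frac12,2]$, and $\nabla\log(Z_b/Z_{b'})=(T_b-T_{b'})/\epsilon$. By the Poincaré inequality, there is $\theta\in[\frac12,2]$ with
$$\|Z_b/Z_{b'}-\theta\|_{L^1(\Omega)}\lesssim\epsilon^{-1}\|T_b-T_{b'}\| .$$
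Also $Z_{b'}\le C^N$ on $\Omega$. Apply (13) to $v=b-\theta b'$, and note that $v_0=1-\theta$. We obtain
$$\max_j|b_j-b_j'|\le(C\epsilon N)^{dN}\|T_b-T_{b'}\| . \tag{14}$$

Assume that $s=\sqrt{\epsilon k}\ge1$, and choose $N=\lfloor\Gamma/C'\rfloor$. Since $\epsilon\Gamma=s^2/\log(1+s)$, we have $\log(C\epsilon\Gamma)\lesssim\log(1+s)$. So for large $C'$, the factor in (14) is at most $e^{k/8}$. The requirement $N\ge1/\epsilon$ holds once $\epsilon k\ge K$, for a suitable constant $K\ge1$.

By (4) and (14), a set of maps of diameter $\tau$ corresponds to coefficients of sup-norm diameter at most $e^{-k/8}$. There are at least $N^d$ free coefficients. Comparing volumes gives
$$H\ge kN^d/8\gtrsim k\Gamma^d\qquad\text{when }\epsilon k\ge K.$$

**Step 3: the remaining ranges.** We now use the notation of Lemma B.4. For $0<a\le1$ and $b\in\mathcal B$, put
$$\gamma_b=\sum_{w\in\Lambda}b_we^{-|w|^2/2}\,\delta_{\sqrt{a\epsilon}\,w},\qquad z=\sqrt{a/\epsilon}\;x .$$
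Then $\pi_x$ gives the point $\sqrt{a\epsilon}\,w$ a mass proportional to $b_wG(z-w)$. Hence
$$T_b(x)=ax+\sqrt{a\epsilon}\,\nabla\log F_b(z). \tag{15}$$

*In the Gaussian setting,* take the full lattice and $\ell=\lceil\sqrt{Aq/\epsilon}\rceil$. Under the coupling $\rho(dx)\pi_x(dy)$ we have
$$Y=aX+\sqrt{a\epsilon}\,\xi,\qquad\mathbb E\big[e^{|\xi|^2/4}\mid X\big]\le C. \tag{16}$$
So $Y$ has subgaussian norm at most $C\sqrt a$. We fix $a=a(d)$ small, so that $\nu_{\gamma_b}\in\mathcal G_2$.

The set $\{x:z\in Q\}$ is a centered cube with side between $1$ and $C\sqrt q$. On it, $\rho$ dominates $e^{-Cq}$ times the uniform probability measure. Lemma B.4 and (15) give a constant $C_2$ such that, for $q\ge q_0$,
$$\log\mathcal N\big(\sqrt\epsilon\,e^{-C_2q};\{T_b\},L^2(\rho)\big)\gtrsim\epsilon^{-d/2}q^{d+1}. \tag{17}$$

*In the compact setting,* suppose that $q_0\le q\le1/(16A\epsilon)$. Take the truncated lattice, $a=1$ and $\ell=\lfloor1/(2\sqrt\epsilon)\rfloor$. Then $\ell^2\ge1/(16\epsilon)\ge Aq$. The measure $\gamma_b$ is supported in $\Omega$, and $\{x:z\in Q\}$ is a subcube of $\Omega$ with side at least $1$. After increasing $C_2$, Lemma B.4 gives
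$$\log\mathcal N\big(\sqrt\epsilon\,e^{-C_2q};\{T_b\},L^2(\rho)\big)\gtrsim\epsilon^{-d/2}q^{1+d/2}. \tag{18}$$

Take $q=k/(4C_2)$ in (17), and $q=k/\max\{4C_2,16AK\}$ in (18). Choose $k_0$ so that $k\ge k_0$ implies $q\ge q_0$. By (4), we have $\tau\le\sqrt\epsilon\,e^{-C_2q}$. Thus (17) proves the Gaussian lower bound for $k\ge k_0$, and (18) proves the compact one for $k_0\le k\le K/\epsilon$. Steps 1 and 2 cover all other cases. ∎

### B.5 Proof of Theorem 4.1

**Upper bound.** By Jensen's inequality, $\|T^\epsilon_{\rho\to\mu}\|^2\le\vartheta$. Comparison with $\lambda=0$ shows that $0\le h_{\mathcal T}\le\vartheta/2$, and that optimal codes satisfy $\|\lambda\|_1\le\vartheta/(2c)$. As in [1, Appendix K], using the optimal code of one dictionary in another gives
$$\sup_\mu|h_{\mathcal T}(\mu)-h_{\mathcal T'}(\mu)|\le C\max_j\|T_j-T_j'\|, \tag{19}$$
with $C$ independent of the number of atoms. Part 3 of Theorem 3.1 applies to $\mathbb T$, since taking closures preserves diameters. In particular, $\mathbb T$ is compact.

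Let $\tau=e^{-\kappa/C'}$ with $C'$ large. If $\tau>1/2$, then $\kappa\lesssim1$. In this case (19), Theorem 3.1 and Dudley's entropy bound show that empirical risk minimization has excess risk at most $C\epsilon^{-d/4}\sqrt{m/n}$, as required.

Assume now that $\tau\le1/2$. By Theorem 3.1, there is a dictionary $\mathcal T^0\in\mathbb T^m$ whose atoms form a $\tau$-net of $\mathbb T$. Let $h_\infty$ be the pointwise infimum of $h_{\mathcal T}$ over dictionaries of all finite sizes. Put
$$f_{\mathcal T}=h_{\mathcal T}-h_\infty\in[0,\vartheta/2].$$
In any dictionary, we may round each atom to the net and merge the coefficients of repeated atoms. Merging preserves the $\ell^1$ norm. So (19) gives $f_{\mathcal T^0}\le C\tau$ everywhere.

For $\mathcal T\in\mathbb T^m$, let $\overline{\mathcal T}$ be its rounding to the net. There are at most $m^m$ rounded dictionaries. Let $P_n$ be the empirical law, let $0<\eta\le1/2$, and define
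$$U=\sup_{\mathcal T}\big|(P-P_n)(f_{\mathcal T}-f_{\overline{\mathcal T}})\big|,\qquad V=\max_{\overline{\mathcal T}}\Big(|(P-P_n)f_{\overline{\mathcal T}}|-\eta Pf_{\overline{\mathcal T}}\Big).$$

The functions in $U$ are bounded by $C\tau$. Dudley's bound, (19) and Theorem 3.1 give
$$\mathbb EU\lesssim\sqrt{\frac mn}\int_0^\tau\sqrt{\log m+\epsilon^{-d/2}\log^{d+1}(1/u)}\,du\lesssim\tau\sqrt{\frac{m\log m}n}.$$

For $0\le f\le\vartheta$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp\Big(\frac{\eta n}{\vartheta}\big(\pm(P-P_n)f-\eta Pf\big)\Big)\le1 .$$
Summing over the rounded dictionaries and both signs, and applying Jensen's inequality, yields $\mathbb EV\lesssim m\log m/(\eta n)$.

Let $\mathcal E$ be the excess risk of an empirical risk minimizer. A population minimizer $\mathcal T^*$ satisfies $Pf_{\mathcal T^*}\le Pf_{\mathcal T^0}\le C\tau$. Therefore
$$\mathcal E\le(P-P_n)(f_{\widehat{\mathcal T}}-f_{\mathcal T^*})\le\eta(\mathcal E+C\tau)+2U+2V .$$
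If $\eta=\sqrt{m\log m/(n\tau)}$ is at most $1/2$, this choice gives
$$\mathbb E\mathcal E\lesssim\sqrt{\tau m\log m/n}.$$
Otherwise we output $\mathcal T^0$. Its excess risk is at most $C\tau$, which then satisfies the same bound. Finally,
$$\tau\log m=\epsilon^{-d/2}\kappa^{d+1}e^{-\kappa/C'}\lesssim\epsilon^{-d/2}e^{-\kappa/(2C')}.$$

**Lower bound.** *Step 1: separated unit-norm data.* Take the maps $T_b$ of (17), and let $T_b^\circ=T_b-\int T_b\,d\rho$. By (16), $\|T_b^\circ\|^2\le Ca<1$. Define
$$S_b=T_b^\circ+\sqrt{1-\|T_b^\circ\|^2}\;e_1 .$$
Then $\|S_b\|=1$, and $S_b$ is the EOT map to a translate of $\nu_{\gamma_b}$. That translate has second moment at most $1+Ca$ and subgaussian norm at most $(\log2)^{-1/2}+C\sqrt a$. For small $a$, it belongs to $\mathcal M_2(2)\cap\mathcal G_2$. So each $S_b$ is both an atom and the embedding of an admissible data point.

The family $\mathcal S=\{S_b:b\in\mathcal B\}$ is path connected, because $b\mapsto T_b$ is continuous by (16) and dominated convergence. Also $\|S_b-S_{b'}\|\ge\|T_b^\circ-T_{b'}^\circ\|$.

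Put $D=\frac14\sqrt\epsilon\,e^{-C_2q}$. A cover of $\mathcal S$ and a cover of the means $\int T_b\,d\rho$, both at scale $2D$, give a cover of $\{T_b\}$ at scale $4D$. By (17),
$$\log\mathcal N(2D;\mathcal S,L^2(\rho))\ge C^{-1}\epsilon^{-d/2}q^{d+1}-d\log(C/D).$$
This exceeds $\log m$ for $q=C'(1+\kappa)$ with $C'$ large. So there are $u_1,\dots,u_m\in\mathcal S$ at pairwise distance at least $D$, where $D\gtrsim\sqrt\epsilon\,e^{-C\kappa}$.

*Step 2: the loss is local.* Suppose that a data point has unit-norm embedding $x$. Expanding the square shows that its loss is $c-c^2/2+L(x,\mathcal T)$, where
$$L(x,\mathcal T)=\min_{\lambda\ge0}\ \frac12\Big\|(1-c)x-\sum_j\lambda_jT_j\Big\|^2+\frac c2\sum_j\lambda_j\|x-T_j\|^2 . \tag{20}$$
There is $c_1\in(0,1)$, depending only on $c$, such that
$$c_1\operatorname{dist}(x,\mathcal T)^2\le L(x,\mathcal T)\le\tfrac12\operatorname{dist}(x,\mathcal T)^2. \tag{21}$$
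For the upper bound, put weight $1-c$ on a nearest atom. For the lower bound, use the second term of (20) if $\sum_j\lambda_j\ge(1-c)/2$. Otherwise the first term is at least $(1-c)^2/8$, while all distances are at most $2$.

Let $r=cD^2/18$. Suppose that $\|x-T_1\|\le r$, and that all other atoms are at distance at least $D/3$ from $x$. Then
$$L(x,\mathcal T)=L(x,T_1). \tag{22}$$
Indeed, by (21), the best code using only $T_1$ has $\|(1-c)x-\lambda_1T_1\|\le r$. At this code, the derivative of the objective in (20) in any other $\lambda_j$ is at least $-r+cD^2/18=0$. By convexity, the code is optimal.

*Step 3: pairs.* Put $\Delta=r\sqrt{c_1/2}\le D/6$. By connectedness, choose $u_i'\in\mathcal S$ with $\|u_i-u_i'\|=\Delta$. Define
$$E_i(\mathcal T)=\tfrac12\big(L(u_i,\mathcal T)+L(u_i',\mathcal T)\big),\qquad a_i=\min_{T\in\mathbb T}E_i(T).$$
By (21), $c_1\Delta^2/4\le a_i\le\Delta^2/4$.

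Let $J_i$ be the number of atoms of $\mathcal T$ at distance less than $D/2$ from $u_i$. Then $\sum_iJ_i\le m$. We claim that
$$E_i(\mathcal T)\ge4a_i\ \text{ if }J_i=0,\qquad E_i(\mathcal T)\ge a_i\ \text{ if }J_i=1. \tag{23}$$
If $u_i$ or $u_i'$ is farther than $r$ from every atom, then $E_i\ge c_1r^2/2=\Delta^2\ge4a_i$. This covers the case $J_i=0$. In the remaining case, $J_i=1$ and both points are within $r$ of the same atom, so (22) applies to both.

*Step 4: the hard distributions.* Write $m=3M+m_0$ with $m_0\in\{0,1,2\}$, and keep the first $2M+m_0$ pairs. Let $\delta=\frac15\sqrt{m/n}$ and $a_*=\min_ia_i$. For $\omega\in\{\pm1\}^M$, set
$$w_{2l-1}=1+\delta\omega_l,\qquad w_{2l}=1-\delta\omega_l\qquad(1\le l\le M).$$
Set $w_i=1-\delta$ for the other $m_0$ pairs. Call a pair *heavy* if $w_i=1+\delta$, and *light* otherwise.

The law $P_\omega$ gives mass $w_ia_*/(2ma_i)$ to pair $i$, split equally between measures with embeddings $u_i$ and $u_i'$. The remaining mass is at least $1/4$. We place it on the Dirac measure at the origin, whose loss is always zero. Up to a term independent of $\mathcal T$,
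$$P_\omega h_{\mathcal T}=\frac{a_*}{2m}\sum_i\frac{w_iE_i(\mathcal T)}{a_i}.$$

Call a pair *wrong* if it is heavy with $J_i\le1$, or light with $J_i\ge2$. Checking the cases in (23) gives
$$w_iE_i/a_i+J_i\ge\min\{2,1+w_i\}+\delta\,\mathbf 1\{i\text{ is wrong}\}.$$
Summing, and using $\sum_iJ_i\le m$, we get
$$\sum_iw_iE_i/a_i\ge(M+m_0)(1-\delta)+\delta\cdot\#\{\text{wrong pairs}\}.$$
Consider the dictionary that contains both points of every heavy pair and a best single atom for every light pair. It has $m$ atoms, and its value of this sum is at most $(M+m_0)(1-\delta)$. So the excess risk of any dictionary is at least $a_*\delta/(2m)$ times its number of wrong pairs.

*Step 5: testing.* Changing one coordinate of $\omega$ changes the masses of two pairs, and changes the remaining mass by at most $\delta/m$. The $\chi^2$-divergence between the two laws is thus at most
$$8\delta^2/m+4\delta^2/m^2\le1/(2n).$$
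By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/2$.

Given $\widehat{\mathcal T}$, guess $\omega_l=1$ exactly when $J_{2l-1}\ge2$. For uniformly random $\omega$, each guess fails with probability at least $1/4$. Each failure produces a different wrong pair. Since $M\ge m/5$,
$$\mathcal R(m,n)\ge\frac{a_*\delta M}{8m}\gtrsim D^4\sqrt{m/n}\gtrsim\epsilon^2e^{-C\kappa}\sqrt{m/n}.\qquad∎$$

### B.6 Proof of Theorem 5.1

Since $\tau\le\epsilon/2$, we have $k\ge1$ and $k\ge\log(1/\tau)\ge\log(1/\epsilon)$.

**Upper bound on $r_{\rm free}$.** Fix $\gamma\in\mathcal P(\Omega)$. By Carathéodory's theorem, the $\gamma$-integrals of any $p$ continuous functions are matched by a probability measure $\gamma'$ on at most $p+1$ points of $\Omega$.

If $k\ge1/\epsilon$, match the $O(\Gamma^d)$ moments used in (11).

If $k\le1/\epsilon$, follow the proof of Proposition B.2 with $R=S=\sqrt d$ and $q=k$, taking $u$ to extend the rescaled $\phi_\gamma$ itself. Then $1\le F_i\le e^k$ on $[-1,1]^d$. Match the recorded Taylor coefficients of every $F_i$, and also its values at the vertices of $[-1,1]^d$. These are $J(N^d+2^d)\lesssim\Gamma^d$ conditions.

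The functions $F_i'$ associated with $\gamma'$ are convex on $\mathbb R^d$, so they too are at most $e^k$ on $[-1,1]^d$. Hence Cauchy's estimates and (9) apply. Since $F_i\ge1$, we get $|\log F_i-\log F_i'|\le e^{-k}$ on the half-sized cube.

In both cases, $|\phi_\gamma-\phi_{\gamma'}|\le\epsilon e^{-k}\le\tau^2$ on $B_{\sqrt d}$. Lemma B.3 gives $\|T_\gamma-T_{\gamma'}\|\le C\tau$. Replacing $\tau$ by $\tau/C$ proves the bound.

**Lower bound on $r_{\rm free}$.** Write $r=r_{\rm free}$. We may assume that $r\le\Gamma^d$, so that $\log r\lesssim k$. Up to an additive constant, the potential of a measure on at most $r$ points of $\Omega$ is
$$\phi(x)=\epsilon\log\sum_{j=1}^re^{(\langle x,y_j\rangle-v_j)/\epsilon},\qquad y_j\in\Omega,\quad\min_jv_j=0 .$$
Truncating the $v_j$ at $2d+\log(r/\tau^2)\lesssim k$ changes $\phi$ by at most $\tau^2$ on $B_{\sqrt d}$. Rounding all parameters to a grid of mesh $\tau^2$ changes it by at most $C\tau^2$.

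By Lemma B.3, these maps have entropy $O(rk)$ at scale $C\tau$. Every map in $\mathbb T^\epsilon_\rho(\mathcal P(\Omega))$ is within $\tau$ of one of them, so the whole class has entropy $O(rk)$ at scale $(C+2)\tau$. If this scale is at most $1$, Theorem 3.1 gives $k\Gamma^d\lesssim rk$. Otherwise $\Gamma\lesssim1\le r$.

**Lower bound on $r_{\rm fixed}$.** Let $\mathcal Y$ have $r$ points and achieve accuracy $\tau$. By comparing volumes, some $y_0\in\Omega$ is at distance $\delta\gtrsim r^{-1/d}$ from $\mathcal Y$. The constant map $y_0$ is the EOT map to $\delta_{y_0}$. So there is a measure $\gamma$ on $\mathcal Y$ with $\|T_\gamma-y_0\|\le\tau$.

By Appendix A.1, for every $x$,
$$\epsilon\operatorname{div}(T_\gamma-y_0)(x)+|T_\gamma(x)-y_0|^2=\int|y-y_0|^2\,\pi_x(dy)\ge\delta^2 .$$
Integrate against a fixed smooth probability density with compact support in the interior of $\Omega$, and integrate the first term by parts. Since the density of $\rho$ is at least $\alpha$, we obtain
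$$\delta^2\lesssim\epsilon\tau+\tau^2\lesssim\epsilon\tau.$$
Hence $r\gtrsim(\epsilon\tau)^{-d/2}$. ∎
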